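# Ranking Items from Noisy Ratings: The Cubic Cost of Unknown User Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Villemaud, Sankagiri and Grossglauser showed that ranking $n$ items almost perfectly from binary ratings takes $\Theta(n^2)$ users when each user applies an unknown threshold and never errs. We determine the cost when each rating is flipped with a fixed probability $p\in(0,1/2)$. With $m$ users, polynomially more than $n$, the optimal expected Spearman footrule is asymptotic to $\kappa(p)\,\mathcal D\,n^{3/2}/\sqrt m$. Here $\kappa(p)$ is an explicit functional of a Poisson process, and $\mathcal D$ is a divergence of order $3/2$ between scores and thresholds. Any fixed noise level therefore raises the cost of a near-perfect ranking to $\Theta(n^3)$ users, although $O(n^2)$ still suffice if the thresholds are known. We also find the adaptive query complexity, including its leading constant, which does not depend on the two distributions. Finally, we show that the extra factor $n$ can be avoided by enlarging the problem: after adding filler items of unknown scores, $n^2\,\mathrm{polylog}\,n$ queries rank the original items exactly.

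## 1 Introduction

Platforms often build a fine ranking out of likes and dislikes. Villemaud, Sankagiri and Grossglauser (2025) explained why this is expensive. In their model, a user likes the items whose scores exceed her private threshold, so two items can be ordered only by a user whose threshold separates them. With $m\gg n$ users, the remaining Spearman footrule error has order $n^2/m$. They contrast the resulting $n^2$ users with the $O(n\log n)$ comparisons needed for sorting.

Their analysis assumes that no rating is ever wrong. They expect noise to make ranking harder, but do not quantify the effect. For comparisons with independent errors, noise costs only a constant factor (Feige et al., 1994). Is the same true of ratings?

We show that noise costs a factor of $n$, and that this happens only because the thresholds are unknown. The number of users needed for a constant expected footrule is as follows.

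| | Known thresholds | Unknown thresholds |
|---|---|---|
| Noiseless ratings | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Noisy ratings | $\Theta(n^2)$ (Lemma 1) | $\Theta(n^3)$ (Theorem 1) |

Theorem 1 gives the exact asymptotic error for a given number of users, and a polynomial-time estimator attains it. The obstacle is that a threshold can be located only relative to the items, so the items limit the resolution. Theorem 2 exploits this: mixing the $n$ items into a catalogue of size $n^2$ reduces the cost of ranking them by a factor of almost $n$.

Theorem 3 concerns adaptive querying. Reaching expected footrule $F$ takes
$$(1+o(1))\,\frac{\kappa(p)^2}{1-H(p)}\,\frac{n^3}{F^2}\log_2F$$
queries, where $H$ is the binary entropy. The lower bound allows the platform to return to earlier users, while the matching algorithm sees each user once.

**Structure of the paper.** Section 2 sets up the model. Section 3 treats the number of users and Section 4 the number of queries. Section 5 discusses related work and limitations. The lemmas are proved in the appendix.

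## 2 Model and Problem

### 2.1 Model and Definitions

Items $i\in[n]$ have iid scores $X_i$ with density $f_X$. Independently, users have iid thresholds $Y_u$ with density $f_Y$. Both densities are continuous and positive on $[0,1]$. User $u$ gives item $i$ the rating
$$q(u,i)=\mathbb 1(X_i>Y_u)\oplus Z_{ui},$$
where the flips $Z_{ui}$ are independent Bernoulli variables with a fixed, known mean $p\in(0,1/2)$. Repeating a query returns the same rating.

Let $\sigma^*$ rank the items by increasing score. The error of a ranking $\sigma$ is its Spearman footrule $\mathrm{SF}=\sum_i|\sigma(i)-\sigma^*(i)|$. This is at most twice the number of inverted pairs (Diaconis and Graham, 1977).

**Definition 1.** $R(n,m)$ is the smallest value of $\mathbb E[\mathrm{SF}]$ achievable when $m$ users rate every item. $Q(n,F)$ is the infimum of the expected number of queries over adaptive algorithms with $\mathbb E[\mathrm{SF}]\le F$. These algorithms may query any number of users in any order.

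Following Villemaud et al., we apply the distribution function of the thresholds to all scores and thresholds. From now on, thresholds are uniform and scores have a continuous positive density $f$, with maximum $f^*$. Set
$$\mathcal D=\int_0^1f^{3/2}=\mathbb E\Big[\big(f_X(Y)/f_Y(Y)\big)^{3/2}\Big],$$
where the last expression refers to the original scale, with $Y\sim f_Y$. Also set
$$\lambda=\frac p{1-p},\qquad \rho=2\sqrt{p(1-p)},\qquad \nu^2=\frac{2p(1-p)}{(1-2p)^2},\qquad I_p=1-H(p).$$
Given the scores and thresholds, the debiased rating $z(u,i)=(q(u,i)-p)/(1-2p)$ has mean $\mathbb 1(X_i>Y_u)$ and variance $\nu^2/2$.

Constants $c,C$ may depend on $p$ and $f$. We write $L=\lceil\log^2n\rceil$, and $\bar\Phi$ for the standard normal upper tail. A probability is *overwhelming* if it is $1-n^{-\omega(1)}$.

### 2.2 The Cost of Noise with Known Thresholds

**Lemma 1.** *If the thresholds of the $m$ users are revealed, expected footrule $O(n^2/m)$ is achievable.*

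Here is the intuition for why this fails with hidden thresholds. Consider two items at distance $\Delta\ll1/n$. About $m\Delta$ users separate them. The other items cannot distinguish these users from the roughly $m/n$ users in the neighbouring gaps, whose flips create a fluctuation of order $\sqrt{m/n}$. The pair can thus be ordered only if $\Delta$ is at least of order
$$\delta=(nm)^{-1/2},$$
and about $n^2\delta$ pairs are closer than that.

## 3 Expected Spearman Footrule

### 3.1 Main Theorems

Let $(S_k)_{k\in\mathbb Z}$ be a two-sided walk with $S_0=0$. Its increments, read away from $k=0$, are independent and equal $+1$ with probability $1-p$ and $-1$ otherwise. For a nonnegative sequence $\ell$ with $\ell_0>0$, define
$$J(\ell)=\mathbb E_S\Big[\Big(\sum_k\ell_k\lambda^{S_k}\Big)^{-1}\Big],\qquad \psi(\ell)=J(\ell)^{-1/2}.$$
Let $\xi$ list the gaps of a unit Poisson process, numbered from the gap containing the origin. Its entries are independent, $\xi_0$ is Gamma$(2)$, and the others are Exp$(1)$. Put
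$$\bar\psi=\mathbb E\,\psi(\xi),\qquad \kappa=\kappa(p)=\sqrt{2/\pi}\;\nu\,\bar\psi .$$

**Theorem 1.** *If $n^{1+\Omega(1)}\le m\le n^{O(1)}$, then*
$$R(n,m)\sim\kappa\,\mathcal D\,\frac{n^{3/2}}{\sqrt m}.$$
*This is attained by a polynomial-time estimator that does not use $f_X$ or $f_Y$. Moreover, if $m=o(n^3)$, every estimator outputs $\sigma^*$ with probability $o(1)$.*

**Theorem 2.** *Suppose the platform may also query $n^2-n$ filler items, whose scores are unknown and iid with density $f_X$. Then it can rank the $n$ original items exactly with probability $1-o(1)$, using $O(n^2\log^6n)$ users and $O(n^2\log^9n)$ queries.*

**Interpretation of the theorems.** The $n^2$ users who give constant error without noise now leave an error of order $\sqrt n$. Fillers restore the exponent $2$. They cannot do better, since items that no threshold separates remain indistinguishable.

**Influence of the distributions and the noise.** By Jensen's inequality, $\mathcal D\ge1$, with equality only if $f_X=f_Y$. It replaces the quadratic divergence of the noiseless model. Lemma 2 below gives
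$$\tfrac34\sqrt\pi\le\bar\psi\le\tfrac34\sqrt\pi+\sqrt\pi\,\frac{\rho}{1-\rho}.$$
Hence $0<\kappa<\infty$, and $\kappa(p)\sim\frac32\sqrt p$ as $p\to0$.

### 3.2 Proof of Theorems

The functional $J$ comes from a likelihood ratio. Suppose some items cut $[0,1]$ into consecutive gaps $G_k$. Name them $a_1,a_2,\dots$ going right from $G_0$, and $a_{-1},a_{-2},\dots$ going left. For a user $u$, set $S_0=0$ and
$$S_{\pm k}=\pm\sum_{l=1}^k\big(2q(u,a_{\pm l})-1\big).\tag{1}$$
Let $P_k$ be the law of her ratings of these items when $Y_u\in G_k$. Under $P_0$, $S$ is the walk defined above, and
$$P_k/P_0=\lambda^{S_k}.\tag{2}$$

**Lemma 2.** *(i) The function $\psi$ is nondecreasing, $\psi(c\ell)=\sqrt c\,\psi(\ell)$, and $\sqrt{\ell_0}\le\psi(\ell)\le\sum_k\rho^{|k|}\sqrt{\ell_k}$.*

*(ii) Suppose random sequences $\ell^{(n)}$ converge in finite-dimensional distributions to $\xi/c$, and $\mathbb E\ell^{(n)}_k\le C\rho^{-|k|}$. Then $\mathbb E\psi(\ell^{(n)})\to\bar\psi/\sqrt c$.*

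#### The estimator

We begin with score estimates that are accurate locally.

**Lemma 3.** *For $nL\le M\le n^{O(1)}$, a polynomial-time procedure `PILOT` uses $O(M)$ users and $O(ML\log n)$ queries to produce estimates $\hat X_i$. With overwhelming probability, for all intervals $I\subseteq[0,1]$ and all items $i,j$,*
$$\Big|\#\{k:X_k\in I\}-n\textstyle\int_If\Big|\le\sqrt{n|I|L}+L,\tag{3}$$
$$\big|(\hat X_j-\hat X_i)-(X_j-X_i)\big|\le\eta\,\big(1+n|X_j-X_i|\big),\qquad \eta=\frac{CL}{\sqrt{nM}}.\tag{4}$$

**Proof of Theorem 2.** Run `PILOT` on all $N=n^2$ items, with $L=\lceil\log^2N\rceil$ and $M=NL^3$. Then $N\eta=O(1/\log n)$. By (4), only pairs at distance at most $2\eta$ can be inverted. The expected number of such pairs among the original items is $O(n^2\eta)=o(1)$. ∎

For Theorems 1 and 3, take $M=\lceil m/L^2\rceil$. The pilot then uses $o(m)$ users and queries, and $\eta=O(L^2\delta)$. Call (3)–(4) the *good event*. Its complement contributes negligibly to all expectations below.

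Let $\pi$ sort the items by $\hat X$. A pair is a *candidate* if $|\hat X_i-\hat X_j|\le L^3\delta$. On the good event:

- every pair inverted by $\pi$ is a candidate;
- every candidate has true distance at most $2L^3\delta$;
- $|\pi(i)-\sigma^*(i)|=O(L)$ for all $i$.

A candidate is *isolated* if its items are consecutive in $\pi$, and neither an end of the list nor an item of another candidate lies within $L^2$ positions.

For an isolated candidate $\{i,j\}$, let its *neighbours* $a_{\pm1},\dots,a_{\pm L}$ be the next $L$ items on each side in $\pi$. For $|k|<L$, let $\hat\ell_k$ be the length of the $k$th gap between neighbours, computed from $\hat X$. Set $\hat\ell_{\pm L}=L$, which deliberately overstates the two outer gaps.

> **`TEST`**, with a barrier $b\in\mathbb N\cup\{\infty\}$ such that $2\lambda^b<1$.
>
> Each user rates $a_1,a_{-1},a_2,a_{-2},\dots$ in turn. If some $S_k$ in (1) reaches $-b$, dismiss her and set $w_u=0$. Otherwise set $w_u=\big(\sum_{|k|\le L}\hat\ell_k\lambda^{S_k}\big)^{-1}$ and have her rate $i$ and $j$.
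>
> Return $T=\sum_uw_u\,\big(z(u,j)-z(u,i)\big)$.

For the analysis, write $X_i=x$ and $X_j=x+\Delta$ with $\Delta>0$, and let $\omega$ be the set of the other scores. Put $\zeta=n^{-1}(n/m)^{1/4}$, so that $\delta/\zeta=n\zeta=n^{-\Omega(1)}$. Call the pair *clean* if $[x-L^3/n,x+L^3/n]\subseteq[0,1]$ and the points of $\omega\cup\{x\}$ in this interval are at least $\zeta$ apart.

For $|k|<L$, let $\ell_k$ be the length of the $k$th gap of $\omega$, counted from the gap containing $x$, or zero if there is no such gap. Set $\ell_{\pm L}=L$, and $\ell_k=0$ for $|k|>L$. Let $\Psi=\psi(n\ell)$. Both cleanliness and $\Psi$ depend only on $(x,\omega)$.

**Lemma 4.** *Condition on the scores and a pilot outcome in the good event. Every clean candidate is isolated. Fix one, and take $t\ge m/L^{O(1)}$ fresh users. Suppose that, given $Y_u$, user $u$ enters its test with probability $h(Y_u)$, independently of other users and of her ratings of the pair and its neighbours. Suppose $h\ge h_-\ge c$ on $G_0$, and $h\le h_+$ on $\bigcup_{|k|<L}G_k$. Let $\hat J$ be the mean of $w_u$ when $S$ is the walk of Section 3.1. Then*
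$$\mathbb ET\ge t h_-\Delta\hat J,\qquad \operatorname{Var}T\le(1+o(1))\,th_+\nu^2\hat J,\qquad \hat J\ge(1-2\lambda^b-o(1))\,\frac n{\Psi^2}.$$
*The law of $T$ is within Kolmogorov distance $n^{-\Omega(1)}$ of the normal law with the same mean and variance. All bounds are uniform over clean candidates.*

**Lemma 5.** *Let $\phi\ge0$ be integrable on $[0,\infty)$, and let $\theta$ be continuous and positive on $[0,1]$. Suppose that on the good event, each clean candidate has a certain property with conditional probability at most $\phi\big(\theta(x)\Delta/(\delta\Psi)\big)+n^{-\Omega(1)}$. Then, uniformly in $\phi$, the expected number of candidates with that property is at most*
$$n^2\delta\left[(\bar\psi+o(1))\int_0^\infty\phi\;\int_0^1\frac{f^{3/2}}\theta+n^{-\Omega(1)}\right].$$

**Upper bound in Theorem 1.** Apply `TEST`, with $b=\infty$ and all remaining users, to every isolated candidate. Order each of these pairs by the sign of $T$, and otherwise keep $\pi$. Only candidates can be inverted.

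Fix $\varepsilon>0$. By Lemma 4 with $h\equiv1$, the property of being inverted satisfies Lemma 5 with $\phi=\bar\Phi$ and $\theta=(1-\varepsilon)/\nu$. Since $\int_0^\infty\bar\Phi=1/\sqrt{2\pi}$ and $\varepsilon$ is arbitrary, the expected number of inversions is at most $(1+o(1))\frac\kappa2\mathcal Dn^2\delta$. The expected footrule is at most twice this. ∎

#### The lower bound

Cut $[0,1]$ into equal *blocks* of length $(1+o(1))\beta/n$, where $\beta$ is a large constant. In a block with at least two items, call the closest two its *twins*. Give the estimator the following side information:

- the set of scores;
- which item has which score, except for the order within each pair of twins;
- the block containing each threshold.

The orders of the twins are then independent fair bits. A user's ratings depend only on the bit of her own block, so the bits remain independent under the posterior. Let $V_W$ be the posterior probability of the less likely order in block $W$, with $V_W=0$ if there are no twins. Twins have consecutive true ranks, so an inverted pair of twins contributes at least $2$ to the footrule. Therefore
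$$\mathbb E[\mathrm{SF}]\ge2\,\mathbb E\sum_WV_W.\tag{5}$$

**Lemma 6.** *For every $\varepsilon>0$ there are $\beta$ and $\Lambda$ such that the following holds for large $n$. Let the interval $U$ be a union of blocks. Let its items be rated by $t\ge\Lambda n|U|$ users with thresholds uniform on $U$. Put*
$$V(U,t)=\sum_{W\subseteq U}V_W,\qquad v(U,t)=\frac\kappa2\,n^{3/2}\sqrt{\frac{|U|}t}\int_Uf^{3/2}.$$
*Let $\mathcal N$ record the numbers of items and users in each block. The $V_W$ are independent given $\mathcal N$, and $\mathbb E[V\mid\mathcal N]\ge(1-\varepsilon)v$ with probability at least $1-\varepsilon$. If also $v\ge\Lambda$, then $V\ge(1-2\varepsilon)v$ with probability at least $1-2\varepsilon$.*

**Lower bounds in Theorem 1.** Taking $U=[0,1]$ and $t=m$ gives $R(n,m)\ge(1-\varepsilon)^2\kappa\mathcal Dn^{3/2}/\sqrt m$ by (5).

For the last claim, adding users can only help, so we may assume $n^2\le m=o(n^3)$. Then $v\to\infty$, and the probability of ordering all twins correctly is at most
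$$\mathbb E\prod_W(1-V_W)=\mathbb E\prod_W\big(1-\mathbb E[V_W\mid\mathcal N]\big)\le\varepsilon+e^{-(1-\varepsilon)v}.\qquad∎$$

## 4 The Optimal Number of Queries

**Theorem 3.** *If $F\to\infty$ and $F\le n^{1-\Omega(1)}$, then*
$$Q(n,F)\sim\frac{\kappa^2}{I_p}\,\frac{n^3}{F^2}\,\log_2F.$$
*For every fixed $F>0$, $Q(n,F)=\Theta(n^3)$.*

**Interpretation.** Each useful user must be directed to one of about $F$ doubtful pairs, through a channel of capacity $I_p$. The factor $\mathcal D$ is absent because a constant number of queries per user is enough to thin the population until thresholds and scores have nearly the same law. Taking $F$ to be a small constant shows that $O(n^3)$ queries recover $\sigma^*$ with any fixed confidence.

### 4.1 Upper Bound

We use one external algorithm (Dereniowski, Łukasiewicz and Uznański, 2021, Theorem 1.4). Suppose comparisons with a target in an ordered list of size $k$ are independently wrong with probability $p$. Then any target can be found with probability at least $1-\varepsilon$ using at most
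$$I_p^{-1}\Big(\log_2k+O\big(\sqrt{\log k\,\log(1/\varepsilon)}\big)+O(\log(1/\varepsilon))\Big)$$
comparisons. This is at most $(1+\varepsilon)I_p^{-1}\log_2k+C_\varepsilon$.

Fix a small $\varepsilon>0$ and a parameter $m$ in the range of Theorem 1. Choose a finite $b$ with $2\lambda^b\le\varepsilon$. After running `PILOT`, we maintain a set $A$ of *active* pairs, initially all isolated candidates. Isolation gives $|A|\le n/L^2$.

Between any two consecutive active pairs, reserve the middle $L$ items of $\pi$ as a *separator*. Call an item *free* if it is not in an active pair, among the neighbours of one, or in a separator. All but $O(n/L)$ items are free.

> **`ROUTE`** one user, if $A\ne\emptyset$.
>
> 1. **Thin.** Query $B=B(\varepsilon)$ distinct random free items. Let $\bar z$ be their mean debiased rating, clipped to $[0,1]$, and solve $\int_{\hat y}^1f=\bar z$. Keep the user with probability $f(\hat y)/f^*$.
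> 2. **Search.** Run noisy binary search over $A$. Answer each comparison by querying an unused item of the corresponding separator.
> 3. **Test.** Enter the user in `TEST` for the pair found.

> **Main algorithm**, with a large constant $s_0=s_0(\varepsilon)$.
>
> For $s=\lceil\log_2L\rceil$ down to $s_0$, route $t_s=\lceil m4^{-s}\rceil$ fresh users. If a pair's statistic in this round satisfies $|T|>s\sqrt{2t_s\nu^2\hat J}$, order it by the sign of $T$ and remove it from $A$.
>
> Finally, route $\lceil f^*m\rceil$ fresh users and order each remaining active pair by the sign of its new statistic. Elsewhere keep $\pi$.

**Routing probabilities.** Work on the good event. By (3), the fraction of free items above $y$ is $\int_y^1f+o(1)$, uniformly in $y$. Chebyshev's inequality and uniform continuity show that, for large $B$, a user at $y$ is kept with probability $(1\pm\varepsilon)f(y)/f^*$.

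The search makes fewer than $L$ comparisons, so no separator runs out. Separators lie at least $L^2/3$ positions from the active pairs, while $\pi$ displaces items by $O(L)$. Thus, for a user in the gap $G_0$ of a clean active pair, the noiseless ratings of all separators point toward that pair. She reaches it with probability at least $1-\varepsilon$.

The three steps use disjoint sets of items. Hence Lemma 4 applies in every round, with $h_\pm=(1\pm O(\varepsilon))f(x)/f^*$ and $h_+\le1$.

**Error.** In round $s$, Lemma 4 gives $\operatorname{Var}T\le2t_s\nu^2\hat J$ and
$$\frac{\mathbb ET}{\sqrt{2t_s\nu^2\hat J}}\ge\alpha:=\frac{c\,2^{-s}\Delta}{\delta\Psi}.$$
Up to $n^{-\Omega(1)}$, a clean pair is removed with the wrong order with probability at most $\bar\Phi(s+\alpha)$. When $\alpha\ge s$, it stays active with probability at most $\bar\Phi(\alpha-s)$. By Lemma 5, round $s$ makes at most $(C2^se^{-s^2/2}+n^{-\Omega(1)})n^2\delta$ wrong decisions in expectation, and after it
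$$\mathbb E|A|\le Cs2^sn^2\delta.\tag{6}$$
For large $s_0$, these wrong decisions total at most $\varepsilon n^2\delta$ in expectation.

In the final round, Lemma 5 applies with $\phi=\bar\Phi$ and $\theta=(1-O(\varepsilon))\sqrt f/\nu$. Since $\int f=1$,
$$\mathbb E[\mathrm{SF}]\le(1+O(\varepsilon))\,\kappa\,n^2\delta.$$

**Cost.** If a user's threshold lies outside the span of the neighbours being tested, one side of the walk (1) has negative drift. She is then dismissed after $O(b)$ expected queries. By (3), she lies in the span of the neighbours of some active pair with probability $O(|A|L/n)=O(1/L)$, and a test never costs more than $2L+2$. So routing one user costs, in expectation, at most
$$C_\varepsilon+\frac{(1+\varepsilon)^2}{f^*I_p}\log_2(1+|A|).$$

The pilot and the first round cost $o(m)$. By (6) and Jensen's inequality, each later round $s$ costs $O\big(m4^{-s}(C_\varepsilon+s+\log(1+n^2\delta))\big)$. Adding the final round, and taking $s_0$ large, the expected total is at most
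$$(1+O(\varepsilon))\,\frac m{I_p}\log_2(1+n^2\delta)+C_\varepsilon m.$$
Choosing $m=\lceil(1+C\varepsilon)\kappa^2n^3/F^2\rceil$ proves both upper bounds. ∎

### 4.2 Lower Bound

Suppose $F\to\infty$, and set $m=\kappa^2n^3/F^2$. Cut $[0,1]$ into $K=\lceil F/\log F\rceil$ equal *cells*, and choose the blocks of Section 3.2 to refine the cells. A user *hits* when she is first asked about an item in the cell that contains her threshold.

**Lemma 7.** *If an algorithm makes $Q$ queries in expectation, the expected number of users who hit is at most $(1+o(1))\,I_pQ/\log_2K$.*

Since $\log K\sim\log F$, it remains to show that $\mathbb E[\mathrm{SF}]\le F$ requires $(1-o(1))m$ hits in expectation.

**Reduction to streams.** Generate the randomness as follows. Initially draw only each user's cell and her flips on items outside that cell. These determine her ratings outside the cell. For each cell $U$, prepare an iid stream whose entries consist of a uniform threshold in $U$ and flips for the items in $U$. When a user hits in $U$, give her the next entry of that stream. This reproduces the law of the model.

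Let $H_U$ be the number of entries used. Let $H'_U$ be the smallest multiple of $\lceil\varepsilon m/K\rceil$ greater than $H_U$. After the algorithm stops, reveal:

- the side information on items from Section 3.2;
- the algorithm's random choices, the users' cells and their outside flips;
- the block of every stream entry;
- the ratings produced by the first $H'_U$ entries of each stream.

The first three items are independent of the orders of the twins. For any fixed $(t_U)$, the event $\{H'_U=t_U\text{ for all }U\}$ is determined by those three items and the first $t_U$ rating vectors of each stream. On this event, the posterior is therefore the same as for fixed sample sizes $t_U$. As in (5),
$$F\ge2\,\mathbb E\sum_UV(U,H'_U).\tag{7}$$

**Every sample size is costly.** For $t=\tau m/K$, the arithmetic–geometric mean inequality gives
$$2v(U,t)+\frac{Ft}{2m}=F\int_U\Big(\frac{f^{3/2}}{\sqrt\tau}+\frac\tau2\Big)\ge\frac32F\int_Uf.$$
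When $\tau\ge3f^*$, the term $Ft/(2m)$ alone is at least the right side.

The variable $H'_U$ has at most $3f^*/\varepsilon$ other possible values. For each of them, $t/(n|U|)\ge\varepsilon m/n\to\infty$ and $v(U,t)\ge cF/K\to\infty$. Apply Lemma 6 with $\varepsilon^2$ in place of $\varepsilon$, and take a union bound over these values. For each cell, with probability $1-O(\varepsilon)$,
$$2V(U,H'_U)+\frac{F}{2m}H'_U\ge(1-O(\varepsilon))\,\frac32F\int_Uf.$$
The left side is always nonnegative. Taking expectations, summing over cells and using (7), we get
$$F+\frac F{2m}\Big(\mathbb E\sum_UH_U+\varepsilon m+K\Big)\ge(1-O(\varepsilon))\,\frac32F.$$
Since $K=o(m)$, this gives $\mathbb E\sum_UH_U\ge(1-O(\varepsilon))m$, as required.

Finally, let $F$ be fixed, and suppose $Q(n,F)=o(n^3)$ along a subsequence. Choose $F_n\to\infty$ so slowly that $F_n\le\log n$ and $Q(n,F)=o(n^3/F_n^2)$. Since $Q(n,F_n)\le Q(n,F)$ for large $n$, this contradicts the bound just proved. ∎

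## 5 Discussion and Related Work

The closest work is Villemaud et al. (2025). From it we take the model of random scores and thresholds, the reduction to uniform thresholds, and the idea of locating each user by binary search. Threshold responses with independent flips go back to Proctor's (1970) probabilistic Guttman scale, where the parameters are fitted by maximum likelihood. Garg and Johari (2019) and Shan, Sun and Wang (2026) optimize binary rating scales when ratings are independent given the item qualities. Our estimator instead relies on the dependence between the ratings of one user.

Our matrix of expected ratings is bi-isotonic up to two permutations. For such matrices, Graf, Carpentier and Verzelen (2024) recover level sets with a minimax number of wrong entries, of order $m$ up to logarithms when $m\ge n$. Swapping two typical adjacent items changes about $m/n$ entries, so that guarantee permits a footrule of order $n$. Theorem 1 describes the finer scales, down to exact recovery.

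Several techniques are borrowed. `PILOT` adapts the iterative localization used by Mao, Weed and Rigollet (2018), Liu and Moitra (2020), and Graf et al. Binary search at channel capacity originates with Burnashev and Zigangirov (1974). The rounds in Section 4 are a form of successive elimination (Even-Dar, Mannor and Mansour, 2006). The reduction to twins is an Assouad-type argument, and Lemma 7 adapts the strong converse for the binary symmetric channel.

**Main takeaways.** With noise, the gap between ratings and comparisons widens to $n^3$ against $n\log n$. Ratings of irrelevant items can remove almost a factor $n$ of this gap, because they calibrate the users.

A fixed number of extra rating levels does not remove the cubic cost. Suppose each user has $k-1$ iid thresholds, and the number of them below an item's score is reported through a fixed confusion matrix with positive entries. View this as a channel $\mathsf W$ on inputs $\{0,1\}^{k-1}$. Let $\mathsf B$ flip each input bit with probability $p'$. For small $p'>0$, the matrix $\mathsf B^{-1}\mathsf W$ has positive entries and unit row sums. One such user can therefore be simulated from $k-1$ of ours with noise $p'$, so $\Omega(n^3)$ users are still necessary.

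**Limitations.** The results are asymptotic for fixed $p$. We do not determine the transition to the noiseless rate as $p\to0$ with $n$, or the constants when $m=n^{1+o(1)}$. The thinning step of Section 4 uses the densities. We do not treat users who systematically disagree about the order.

## Appendix A. Preliminary Results

### Proof of Lemma 1

Let $\hat X_i\in[0,1]$ minimize the number of users with $q(u,i)\ne\mathbb 1(\hat X_i>Y_u)$. For $X_i+s\le1$, let $N_s$ count the thresholds in $[X_i,X_i+s]$.

If $\hat X_i>X_i+s$, then for some $k\ge N_s$, at least half of the first $k$ users to the right of $X_i$ flipped their rating of $i$. For given $k$ this has probability at most $\rho^k$, by the Chernoff bound. Hence
$$\mathbb P(\hat X_i>X_i+s\mid X_i)\le\frac{\mathbb E[\rho^{N_s}\mid X_i]}{1-\rho}\le\frac{e^{-(1-\rho)ms}}{1-\rho}.$$
The other side is symmetric, so $\mathbb E|\hat X_i-X_i|=O(1/m)$.

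If a pair is inverted, its distance is at most twice the estimation error of one of its items. Since $X_j$ has bounded density and is independent of $(X_i,\hat X_i)$, each pair is inverted with probability $O(1/m)$. ∎

### Proof of Lemma 2

(i) Write $\Sigma(\ell)=\sum_k\ell_k\lambda^{S_k}\ge\ell_0$. Monotonicity, scaling and the lower bound are immediate. Since $\mathbb E\lambda^{S_k/2}=\rho^{|k|}$, Jensen's inequality gives
$$\psi(\ell)\le\mathbb E_S\sqrt{\Sigma(\ell)}\le\sum_k\rho^{|k|}\sqrt{\ell_k}.$$

(ii) By Skorokhod's representation, assume $\ell^{(n)}\to\ell=\xi/c$ coordinatewise almost surely. The moment bound gives uniform integrability of each term below and a summable majorant, so
$$\mathbb E\big|\Sigma(\ell^{(n)})-\Sigma(\ell)\big|^{1/2}\le\sum_k\rho^{|k|}\,\mathbb E\big|\ell_k^{(n)}-\ell_k\big|^{1/2}\to0.$$
As $1/\Sigma(\ell^{(n)})\le1/\ell^{(n)}_0$ and $\ell_0^{(n)}\to\ell_0>0$, it follows that $J(\ell^{(n)})\to J(\ell)$ in probability. By (i) and Minkowski's inequality, $\psi(\ell^{(n)})$ is bounded in $L^2$. Its mean therefore converges to $\mathbb E\psi(\xi/c)$. ∎

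## Appendix B. Analysis of the Estimator

### Proof of Lemma 3

Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$ give (3). Fix scores satisfying (3). Every interval $I$ then contains between $cn|I|-CL$ and $Cn|I|+2L$ items.

**One refinement step.** Suppose we have a ranking $\pi$ with $\max_i|\pi(i)-\sigma^*(i)|\le d$, where $d\ge L$. Take $t$ fresh users, with $nL/d\le t\le n^{O(1)}$. Split the items into two classes by the parity of $\pi(i)$. Group $g$ of a class consists of its $L$ items with positions in $(2L(g-1),2Lg]$, for $1\le g\le\lfloor n/(2L)\rfloor$.

For each user and each class, run binary search over the groups, using a group's majority rating as its answer. Add virtual groups answering $0$ on the left and $1$ on the right. The search ends at consecutive groups $g,g+1$ that answer $0,1$. Put $\hat r=2Lg$. For each item $i$ of the *other* class, define
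$$\tilde z(u,i)=\begin{cases}z(u,i)&\text{if }|\pi(i)-\hat r|\le5d,\\ \mathbb 1(\pi(i)>\hat r)&\text{otherwise.}\end{cases}$$
Output $\hat X_i=t^{-1}\sum_u\tilde z(u,i)$. This takes $O(L\log n+d)$ queries per user.

With overwhelming probability, every user flips fewer than half the ratings in every group. Let $r_u$ be the number of scores below $Y_u$. A group entirely above position $r_u+d$ then answers $1$, and a group entirely at or below $r_u-d$ answers $0$. Hence $|\hat r-r_u|\le d+2L\le3d$.

It follows that every imputed value equals $\mathbb 1(X_i>Y_u)$. Every item in the window $|\pi(i)-\hat r|\le5d$ has $|\sigma^*(i)-r_u|\le9d$, and so $|X_i-Y_u|\le Cd/n$.

Let $\chi_{ui}$ indicate that $i$ is in the window of $u$ and $|X_i-Y_u|\le Cd/n$. With overwhelming probability, we thus have
$$\hat X_i=\frac1t\sum_u\mathbb 1(X_i>Y_u)+\frac1t\sum_u\chi_{ui}\big(z(u,i)-\mathbb 1(X_i>Y_u)\big).$$
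The window was found using the other class, so $\chi_{ui}$ is independent of $Z_{ui}$. The second sum therefore has independent, bounded, centered terms of variance $O(d/n)$. The difference of the first sums for $i$ and $j$ is, up to sign, binomial with parameters $t$ and $|X_j-X_i|$. Since $L/t\le d/n$, Bernstein's inequality gives, with overwhelming probability and for all $i,j$,
$$\big|(\hat X_j-\hat X_i)-(X_j-X_i)\big|\le C\sqrt{\Big(\frac dn+|X_j-X_i|\Big)\frac Lt}.\tag{8}$$

**Iteration.** Start from any ranking and $d=n$. While $d\ge8L$, perform a step with $t=\lceil nL^2/d\rceil$ and sort by $\hat X$. By (8), inverted pairs are within distance $Cd/(n\sqrt L)$. The new displacement is thus at most $C'd/\sqrt L+2L\le d/2$, and we halve $d$.

These steps use $O(nL)$ users and $O(nL^2\log n)$ queries in total. They end with $4L\le d<8L$. One more step, with $t=M$, gives (4). ∎

### Proof of Lemma 4

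By (3) and the $O(L)$ displacement bound, the pair is more than $L^2$ positions from the ends of $\pi$. All items within $2L^2$ positions have scores within $O(L^2/n)$ of $x$. Since $L^3\delta=o(\zeta)$, cleanliness prevents any of them from belonging to another candidate. Hence the pair is isolated and its neighbours are in their true positions.

By (4), $\hat\ell_k=(1+o(1))\ell_k$ uniformly in $k$. Lemma 2(i) gives $J(\hat\ell)=(1+o(1))n/\Psi^2$.

Under $P_0$, a user is dismissed with probability at most $2\lambda^b$, by gambler's ruin. Both the indicator of not being dismissed and $1/\Sigma(\hat\ell)$ are increasing in the steps of the walk. Harris's inequality gives $\hat J\ge(1-2\lambda^b)J(\hat\ell)$. Also, (3) gives $n\ell_k=O(L)$ for $|k|<L$. Thus $\Psi=O(\sqrt L)$ and $\hat J\ge cn/L$.

Given $Y_u$, the difference $z(u,j)-z(u,i)$ is independent of the routing and the weight. It has mean $\mathbb 1(X_i\le Y_u<X_j)$ and variance $\nu^2$. Therefore
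$$\mathbb ET=t\hat J\int_{X_i}^{X_j}h\ge th_-\Delta\hat J.$$

For every $|k|\le L$ we have $\int_{G_k}h\le(1+o(1))h_+\hat\ell_k$. For the outer gaps this holds because $h_+L\ge1$. Write $\mathbb E_0$ for expectation under $P_0$. By (2), the second moment of one user's contribution is
$$\nu^2\sum_k\Big(\int_{G_k}h\Big)\mathbb E_0\big[w^2\lambda^{S_k}\big]+\Big(\int_{X_i}^{X_j}h\Big)\mathbb E_0[w^2].$$
Since $w^2\Sigma(\hat\ell)=w$ and $w\le1/\hat\ell_0$, this is at most
$$(1+o(1))h_+\nu^2\hat J+h_+\hat J\,\Delta/\hat\ell_0.$$
As $\Delta/\hat\ell_0=O(L^3\delta/\zeta)=o(1)$, the variance bound follows.

Each contribution is bounded by $C/\zeta$. Conditioning on everything except the flips of $i$ and $j$ shows that
$$\operatorname{Var}T\ge t\nu^2h_-|G_0|\,\mathbb E_0[w^2]\ge ct\zeta\hat J^2.$$
By the Berry–Esseen theorem, the Kolmogorov distance is at most
$$\frac{C}{\zeta\sqrt{\operatorname{Var}T}}\le\frac{L^{O(1)}}{\sqrt{mn^2\zeta^3}}=L^{O(1)}(n/m)^{1/8}=n^{-\Omega(1)}.\qquad∎$$

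### Proof of Lemma 5

Sum over ordered pairs and integrate over their scores. Up to a negligible term, the expected number is at most
$$n^2\int_0^1\!\!\int_0^{2L^3\delta}f(x)f(x+\Delta)\,\mathbb E_\omega\Big[\mathbb 1(\text{not clean})+\phi\Big(\frac{\theta(x)\Delta}{\delta\Psi}\Big)+n^{-\Omega(1)}\Big]\,d\Delta\,dx,$$
with $f=0$ outside $[0,1]$. A union bound gives
$$\int_0^1\mathbb P_\omega(\text{not clean})\,dx=O(L^3/n+L^3n\zeta)=n^{-\Omega(1)}.$$
So the first and third terms contribute $n^2\delta\cdot n^{-\Omega(1)}$. Since $\Psi$ does not depend on $\Delta$, the second contributes at most
$$(1+o(1))\,n^2\delta\int_0^\infty\phi\;\int_0^1\frac{f(x)^2}{\theta(x)}\,\mathbb E_\omega\Psi\,dx.$$

For $x\in(0,1)$, the point process $n(\omega-x)$ converges to a Poisson process of rate $f(x)$. Uniformly in $x$, we have $\mathbb E[n\ell_k]\le C(1+|k|)$ for $|k|<L$, and $n\ell_{\pm L}=nL\le C\rho^{-L}$. By Lemma 2, $\mathbb E_\omega\Psi$ is uniformly bounded and tends to $\bar\psi/\sqrt{f(x)}$. Dominated convergence finishes the proof. ∎

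## Appendix C. Lemmas for the Lower Bounds

### Proof of Lemma 6

**One block.** Let $e(g,t)$ be the mean of $V_W$ for a single block $[0,1]$ with $g$ uniform items and $t$ uniform users. We claim that
$$\liminf_{g\to\infty}\;g^{-3/2}\,\liminf_{t\to\infty}\sqrt t\,e(g,t)\ge\kappa/2.\tag{9}$$

Fix $x$ and $g-2$ other distinct scores. Let $\ell$ list the gaps of those scores, numbered from the one containing $x$ and padded with zeros. Place two items at $x$ and $x+\Delta$, where $\Delta=s/\sqrt t$. For large $t$ they are the twins. Let $P^\pm$ be the laws of one user's ratings under their two possible orders, and let $P^\circ$ be the common limit as $\Delta\to0$.

Write $\mathbf q$ for her ratings of the other items. On outcomes where the twins receive equal ratings, $P^+=P^-$. On each of the two outcomes where they differ,
$$|P^+-P^-|=(1-2p)\Delta P_0(\mathbf q),\qquad P^\circ=p(1-p)\sum_k\ell_kP_k(\mathbf q).$$
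By (2),
$$t\sum\frac{(P^+-P^-)^2}{P^\circ}=\frac{4s^2J(\ell)}{\nu^2}=:a^2.$$

The outcome space is finite and $P^\circ$ is positive. A second-order expansion and the central limit theorem show that the log-likelihood ratio of $t$ users tends to $N(\pm a^2/2,a^2)$ under $P^\pm$. The Bayes error thus tends to $\bar\Phi(a/2)=\bar\Phi\big(s/(\nu\psi(\ell))\big)$.

Sum over the $g(g-1)$ ordered pairs, and apply Fatou's lemma to the integral over $s$, $x$ and the other scores. This gives
$$\liminf_{t\to\infty}\sqrt t\,e(g,t)\ge g(g-1)\frac{\nu}{\sqrt{2\pi}}\,\mathbb E\psi(\ell).$$
As $g\to\infty$, $g\ell$ converges to $\xi$ in finite-dimensional distributions, and $\mathbb E[g\ell_k]\le C(1+|k|)$. Lemma 2 gives $\mathbb E\psi(\ell)\sim\bar\psi/\sqrt g$, which proves (9).

**Many blocks.** Given the blocks of all items and users, the data inside different blocks are independent. The law of $V_W$ depends only on the two counts in $W$. This proves conditional independence.

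Take $\varepsilon'$ much smaller than $\varepsilon$. Call $W$ *typical* if both counts are within a factor $1\pm\varepsilon'$ of their means, $n\int_Wf$ and $t|W|/|U|$. For fixed $\beta$, a typical block contains a bounded number of items. After rescaling $W$ to $[0,1]$, their joint density is $1+o(1)$, uniformly over blocks.

Choose $\beta$ large, and then $\Lambda$ large. By (9), every typical block satisfies
$$\mathbb E[V_W\mid\mathcal N]\ge(1-C\varepsilon')\,\frac\kappa2\,n^{3/2}\sqrt{\frac{|U|}t}\int_Wf^{3/2}.$$
By Chebyshev's inequality, these choices can also make each block atypical with probability at most $\varepsilon\varepsilon'$. By Markov's inequality, with probability at least $1-\varepsilon$, at most an $\varepsilon'$ fraction of the blocks in $U$ are atypical. Since $f$ is bounded above and below, summing gives $\mathbb E[V\mid\mathcal N]\ge(1-\varepsilon)v$.

Finally, $0\le V_W\le1/2$ implies $\operatorname{Var}(V\mid\mathcal N)\le\mathbb E[V\mid\mathcal N]$. For large $\Lambda$, Chebyshev's inequality gives the last assertion. ∎

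### Proof of Lemma 7

Fix a user $u$. Condition on the scores, the algorithm's random choices, and the complete ratings of all other users. The queries put to $u$ then follow a deterministic binary decision tree, even if they are interleaved with other queries. We may assume that no item is repeated. Let $Q_u$ be the number of these queries, and suppose the tree is nonempty.

The flips met along her path are iid. Extend them by independent flips if the path ends. Let $\Gamma_d$ be the product, over the first $d$ of them, of $2p$ for a flipped rating and $2(1-p)$ for an unflipped one. Then $\log_2\Gamma_d$ is a random walk with bounded steps and drift $I_p$. Put $d^*=\lfloor(1-\varepsilon)\log_2K/I_p\rfloor$. For each $d<d^*$, Hoeffding's inequality gives
$$\mathbb P\big(\Gamma_d>K^{1-\varepsilon/2}\big)\le K^{-c_\varepsilon}.$$

Consider a node at depth $d$ that queries an item of cell $U$. A hit at this node requires $Y_u\in U$, which has probability $1/K$. It also requires all earlier items on the path to lie outside $U$. Their noiseless ratings are then determined, so exactly one pattern of flips leads to the node. That pattern has probability $2^{-d}\Gamma_d$.

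There are at most $2^d$ nodes at depth $d$. So the probability of a hit at depth $d$ with $\Gamma_d\le K^{1-\varepsilon/2}$ is at most $K^{-\varepsilon/2}$. Using $Q_u\ge1$ and Markov's inequality,
$$\mathbb P(u\text{ hits})\le d^*\big(K^{-\varepsilon/2}+K^{-c_\varepsilon}\big)+\mathbb P(Q_u>d^*)\le(1+o(1))\,\frac{\mathbb EQ_u}{d^*}.$$
The final bound also holds for an empty tree. Remove the conditioning, sum over users, and let $\varepsilon\to0$. ∎
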